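\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Least Squares Argument in Hadamard Manifolds with Application to the Busemann Resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bento, Cruz Neto and Melo that the Busemann resolvent of a monotone bifunction on a Hadamard manifold is everywhere defined and single-valued, and has the equilibrium points as its fixed points. Existence comes from minimizing a finite sum of squares. The proof uses no KKM lemma, no Helly theorem, and no fixed point, minimax or separation theorem. The coercivity assumption of the original statement is not needed.
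\end{abstract}
{\bf Keywords}: Equilibrium problem; Resolvent; Busemann function; Hadamard manifold\\
{\bf Subclass}: 47H05; 47N10; 90C33

\section{Introduction}
In this paper, we revisit the resolvent of an equilibrium problem on a Hadamard manifold $M$. Given a nonempty closed convex set $\Omega\subset M$ and a bifunction $F:\Omega\times\Omega\to\mathbb{R}$, the problem asks for a point $z\in\Omega$ with $F(z,\cdot)\geq0$. For the linear theory, see Blum and Oettli \cite{BO} and Combettes and Hirstoaga \cite{CH}. There the resolvent at $x$ is obtained by adding $\langle z-x,y-z\rangle$ to $\lambda F(z,y)$. Colao et al.\ \cite{Colao} carried this term to manifolds as $-\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle$, which need not be convex in $y$. Bento, Cruz Neto and Melo \cite{BCM} recovered convexity by using the Busemann function of the ray $\gamma_{z,x}$ from $z$ through $x$:
\begin{equation}\label{resolvent}
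J_\lambda^F(x):=\{z\in\Omega:\lambda F(z,y)+d(z,x)b_{\gamma_{z,x}}(y)\geq0\ \text{ for all } y\in\Omega\}.
\end{equation}
Their main result, \cite[Theorem 4.2]{BCM}, states that for monotone $F$, under convexity, semicontinuity and coercivity assumptions, \eqref{resolvent} defines a map on all of $M$ whose fixed points are the equilibrium points. Algorithms based on this resolvent appear in \cite{BCLMS,SGR}.

The proof in \cite{BCM} has several stages. A Helly theorem is derived from the one of Ledyaev, Treiman and Zhu \cite{LTZ}. Together with an induction on convex hulls, it gives a KKM lemma for convex sets, and from this comes an existence theorem for coercive equilibrium problems. That theorem is applied first to $F$ and then to the regularized bifunction. The second application requires semicontinuity of the Busemann function with respect to its ray, which is proved with the geodesic flow. Uniqueness is obtained from the equality case of the triangle inequality.

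Other resolvents have been treated by other means. The closest work to ours is that of Kimura and Kishi \cite{KK}, who regularize by squared distances in Hadamard spaces and need no coercivity. Their proof, and its extension by Kumam and Chaipunya \cite[Theorem 5.2]{KC}, rest on the topological KKM lemma. Li, Wang, L\'opez and Yao \cite{LWLY} handle the resolvent of \cite{Colao} through variational inequalities for set-valued vector fields. Despr\'es and Pischke \cite{DP} recently studied all three regularizations in Hadamard spaces, and their existence theorem for equilibria again uses a KKM lemma.

The proof given here has two ingredients, each proved in a few lines:
\begin{itemize}
\item[a)] the Busemann term differs from $\frac12d^2(y,x)-\frac12d^2(z,x)$ by at most $\frac12d^2(z,y)$; see Lemma~\ref{comparison}. Hence we never need to know how a Busemann function varies with its ray;
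\item[b)] finitely many inequalities $G(y_i,z)\leq0$, with $G$ monotone and convex in $z$, are solved by minimizing the sum of the squared violations; see Lemma~\ref{finite}. This replaces all of the combinatorial convexity, with no induction and no convex hulls.
\end{itemize}
The underlying ideas have earlier sources. The sum of squares in b) is the function used by Brown and von Neumann \cite{BvN} for skew-symmetric matrix games. The double sum by which monotonicity enters, and the passage from a dual solution to a solution along a segment, are classical; see \cite{Minty,DF,BO}. Regularization by squared distances comes from \cite{KK}, and a) is a routine comparison estimate. Our contribution is to combine them into a direct proof of the theorem.

Section~\ref{section2} collects the geometric facts and proves a). Section~\ref{section3} proves b) and passes to infinitely many inequalities. Section~\ref{section4} states and proves the theorem.

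\section{Preliminaries}\label{section2}
In this section, we list the textbook facts that are used without proof, and then compare the Busemann term with squared distances.

\subsection{Notation and terminology}
Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $\Omega\subset M$ is nonempty, closed and convex. The following facts can be found in \cite{Sakai,BH}. Closed bounded subsets of $M$ are compact. Geodesics are defined for all times and are minimizing, and a unique geodesic $\sigma_{u,v}:[0,1]\to M$ joins $u$ to $v$. Convexity of sets and functions refers to these segments. For each $p\in M$ the function $d(\cdot,p)$ is convex, so balls are convex, and for $t\in[0,1]$,
\begin{equation}\label{cat}
d^2(\sigma_{u,v}(t),p)\leq(1-t)d^2(u,p)+t\,d^2(v,p)-t(1-t)d^2(u,v).
\end{equation}

We call $f:\Omega\to\mathbb{R}$ \emph{strongly convex} if, for all $u,v\in\Omega$ and $t\in[0,1]$,
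\begin{equation}\label{strong}
f(\sigma_{u,v}(t))\leq(1-t)f(u)+tf(v)-\tfrac12t(1-t)d^2(u,v).
\end{equation}
By \eqref{cat}, the sum of a convex function and $\frac12d^2(\cdot,p)$ is strongly convex. A \emph{bifunction} is a map $G:\Omega\times\Omega\to\mathbb{R}$ with $G(y,y)=0$ for all $y$. It is \emph{monotone} if $G(y,z)+G(z,y)\leq0$ for all $y,z$. We write $\alpha_+:=\max\{\alpha,0\}$.

\subsection{Busemann functions}
For $z\neq x$, let $\gamma=\gamma_{z,x}$ be the unit speed ray from $z$ through $x$. By the triangle inequality, $d(y,\gamma(s))-s$ is nonincreasing in $s$ and bounded below. Its limit as $s\to\infty$ is the Busemann function $b_\gamma(y)$, which is convex in $y$ as a limit of convex functions. For fixed $x\in M$, put
\[
B(z,y):=d(z,x)\,b_{\gamma_{z,x}}(y),\qquad q(y):=\tfrac12d^2(y,x).
\]
Here and in \eqref{resolvent}, the product is read as $0$ when $z=x$. Thus $B(z,\cdot)$ is convex and $B(z,z)=0$.

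\begin{lemma}\label{comparison}
For all $y,z\in M$,
\[
B(z,y)\leq q(y)-q(z)\leq B(z,y)+\tfrac12d^2(z,y).
\]
\end{lemma}
\begin{proof}
The case $z=x$ is clear, so let $r:=d(z,x)>0$ and $\gamma:=\gamma_{z,x}$. Since $\gamma(r)=x$,
\[
B(z,y)\leq r\,(d(y,x)-r)\leq\tfrac12\,(d^2(y,x)-r^2),
\]
which is the first inequality. For $s>r$ we have $x=\sigma_{z,\gamma(s)}(r/s)$, so \eqref{cat} gives
\[
d^2(y,x)-r^2\leq d^2(y,z)+r\,\big(d(y,\gamma(s))-s\big)\,\frac{d(y,\gamma(s))+s}{s}.
\]
As $s\to\infty$, the last term tends to $2B(z,y)$, which gives the second inequality.
\end{proof}

\section{Least squares and monotone inequalities}\label{section3}
In this section, we solve the inequalities $G(y,z)\leq0$ for $z$, first for finitely many $y$ and then for all $y\in\Omega$.

\begin{lemma}\label{finite}
Let $G$ be a monotone bifunction such that $G(y,\cdot)$ is convex and lower semicontinuous for every $y\in\Omega$. Given $y_1,\ldots,y_m\in\Omega$, there is $z\in\Omega$ with $G(y_i,z)\leq0$ for all $i$.
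\end{lemma}
\begin{proof}
Let $K$ be the intersection of $\Omega$ with a closed ball containing all the $y_i$. On this compact convex set, the lower semicontinuous function
\[
P(w):=\sum_{i}\big(G(y_i,w)_+\big)^2
\]
attains its minimum at some $z$. Put $a_i:=G(y_i,z)_+$. For each $j$ and $t\in(0,1]$, convexity gives $G(y_i,\sigma_{z,y_j}(t))\leq a_i+t\,(G(y_i,y_j)-a_i)$. Since $\alpha\leq\beta$ implies $(\alpha_+)^2\leq\beta^2$,
\[
\sum_ia_i^2\leq P(\sigma_{z,y_j}(t))\leq\sum_i\big(a_i+t\,(G(y_i,y_j)-a_i)\big)^2.
\]
Subtract the left side, divide by $2t$ and let $t\downarrow0$, to get $\sum_ia_i^2\leq\sum_ia_iG(y_i,y_j)$. Now multiply by $a_j\geq0$ and sum over $j$:
\[
\Big(\sum_ja_j\Big)\Big(\sum_ia_i^2\Big)\leq\frac12\sum_{i,j}a_ia_j\big(G(y_i,y_j)+G(y_j,y_i)\big)\leq0.
\]
Hence every $a_i$ is zero.
\end{proof}

\begin{proposition}\label{dual}
Let $G$ be a monotone bifunction such that $G(y,\cdot)$ is strongly convex and lower semicontinuous for every $y\in\Omega$. Then there is $z\in\Omega$ with $G(y,z)\leq0$ for all $y\in\Omega$.
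\end{proposition}
\begin{proof}
The closed sets $C(y):=\{z\in\Omega:G(y,z)\leq0\}$ have the finite intersection property by Lemma~\ref{finite}. It suffices to show that they are bounded, hence compact. By lower semicontinuity at $y$, there is $\delta>0$ such that $G(y,w)>-1$ whenever $w\in\Omega$ and $d(y,w)\leq\delta$. If $z\in C(y)$ and $D:=d(y,z)>\delta$, then \eqref{strong} gives
\[
-1<G\big(y,\sigma_{y,z}(\delta/D)\big)\leq-\tfrac12\,\delta\,(D-\delta),
\]
so $D<\delta+2/\delta$.
\end{proof}

\section{Equilibrium problem}\label{section4}
In this section, we state the assumptions on the bifunction and prove the theorem on its resolvent.

\subsection{Assumptions}
An \emph{equilibrium point} of a bifunction $F$ is a point $z\in\Omega$ with $F(z,y)\geq0$ for all $y\in\Omega$. Besides monotonicity, we use two conditions, numbered as in \cite{BCM}:
\begin{enumerate}
\item[(ii)] $F(z,\cdot)$ is convex and lower semicontinuous for each $z\in\Omega$;
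\item[(iii)] $F(\cdot,y)$ is upper semicontinuous for each $y\in\Omega$.
\end{enumerate}
The statement in \cite{BCM} also assumes a coercivity condition (iv): for each sequence $\{z^k\}\subset\Omega$ tending to infinity, some $x^*\in\Omega$ satisfies $F(z^k,x^*)\leq0$ for all large $k$. We do not assume it.

\begin{remark}
A weaker condition $(ii^*)$ also occurs in \cite{BCM}, in which convexity is required only of the sets $\{y:F(z,y)<0\}$. The statement and proof of \cite[Theorem 4.2]{BCM} use (ii), and it cannot be replaced by $(ii^*)$. Indeed, on $\Omega=M=\mathbb{R}$ the bifunction $F(z,y)=-((y-z)_+)^2$ is monotone and satisfies $(ii^*)$, (iii) and (iv). Its resolvent is empty, because $\lambda F(z,y)+(z-x)(y-z)\to-\infty$ as $y\to+\infty$.
\end{remark}

\subsection{Resolvents of bifunctions}

\begin{theorem}\label{main}
Let $F$ be a monotone bifunction and let $\lambda>0$. Then:
\begin{itemize}
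\item[(a)] for each $x\in M$, the bifunction $F_{\lambda,x}(z,y):=\lambda F(z,y)+d(z,x)b_{\gamma_{z,x}}(y)$ is monotone;
\item[(b)] if (ii) and (iii) hold, $J_\lambda^F(x)$ consists of exactly one point for each $x\in M$;
\item[(c)] the fixed points of $J_\lambda^F$ are exactly the equilibrium points of $F$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $x\in M$ and define
\[
G(z,y):=\lambda F(z,y)+q(y)-q(z).
\]
The bifunction $G$ is monotone, and $F_{\lambda,x}\leq G$ by Lemma~\ref{comparison}. This proves (a). Since $B(x,\cdot)=0$, we have $x\in J_\lambda^F(x)$ if and only if $x\in\Omega$ and $F(x,\cdot)\geq0$. This proves (c).

For (b), note that each $G(w,\cdot)$ is strongly convex and lower semicontinuous by (ii). Proposition~\ref{dual} gives $z\in\Omega$ with
\begin{equation}\label{minty}
G(w,z)\leq0\qquad\text{for all }w\in\Omega.
\end{equation}
We show that $J_\lambda^F(x)=\{z\}$. Take $y\in\Omega$ and put $y_t:=\sigma_{z,y}(t)$ for $t\in(0,1)$. By \eqref{minty}, Lemma~\ref{comparison} and the convexity of $B(z,\cdot)$,
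\begin{equation}\label{segment}
\lambda F(y_t,z)\leq q(y_t)-q(z)\leq t\,B(z,y)+\tfrac12t^2d^2(z,y).
\end{equation}
By (ii), $0=F(y_t,y_t)\leq tF(y_t,y)+(1-t)F(y_t,z)$. Multiplying by $\lambda/t$ and inserting \eqref{segment}, we obtain
\[
0\leq\lambda F(y_t,y)+(1-t)\big(B(z,y)+\tfrac12t\,d^2(z,y)\big).
\]
Letting $t\downarrow0$ and using (iii) gives $F_{\lambda,x}(z,y)\geq0$. Thus $z\in J_\lambda^F(x)$.

Finally, let $z'\in J_\lambda^F(x)$ and let $p$ be the midpoint of $z'$ and $z$. By \eqref{strong} and \eqref{minty},
\[
0\leq F_{\lambda,x}(z',p)\leq G(z',p)\leq\tfrac12G(z',z)-\tfrac18d^2(z',z)\leq-\tfrac18d^2(z',z).
\]
Therefore $z'=z$.
\end{proof}

\begin{remark}
The proof also shows that, for monotone $F$ satisfying (ii) and (iii), the three resolvents mentioned in the introduction coincide. The regularizing term of \cite{Colao}, $E(z,y):=-\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle$, is the derivative of $q(\sigma_{z,y}(t))$ at $t=0$. By \eqref{cat} and Lemma~\ref{comparison},
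\[
E(z,y)\leq q(y)-q(z)-\tfrac12d^2(z,y)\leq B(z,y)\qquad\text{for all }y,z\in M.
\]
The middle term defines the resolvent of Kimura and Kishi, in the form given in \cite[Definition 5.1]{KC}. So the three solution sets are nested, and $J_\lambda^F(x)$ is the largest. If only the first inequality of \eqref{segment} is inserted before letting $t\downarrow0$, we get $\lambda F(z,y)+E(z,y)\geq0$ for the point $z$ of \eqref{minty} and all $y\in\Omega$. Hence $z$ lies in the smallest set, and all three equal $\{z\}$.
\end{remark}

\end{document}
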